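\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Recursive Parameter Estimation:\\ Convergence from Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Sharia's convergence theorems for recursive
estimators in a general statistical model. The only limit theorem used is
Fatou's lemma: neither the Robbins--Siegmund lemma nor the martingale
convergence theorem is needed. We also correct one point in the statement
of the more general of the two theorems.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be observations, possibly dependent, whose law involves
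an unknown parameter $\theta\in\R^m$. Instead of solving an estimating
equation $\sum_{s\le t}\psi_s(v)=0$ for every sample size $t$, one can
update the current estimate by the rule
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}
+\Gamma_t^{-1}(\hat\theta_{t-1})\psi_t(\hat\theta_{t-1}),\qquad t\ge1,
\end{equation}
where the matrix $\Gamma_t$ may depend on the earlier observations. The
first question about such a rule is whether $\hat\theta_t\to\theta$ from an
arbitrary starting point.

For i.i.d.\ observations this is a problem of stochastic approximation (see
Robbins and Monro \cite{RM}, Gladyshev \cite{Gl}, and Nevelson and
Khas'minskii \cite{NK}). For the general model, Sharia \cite{Sh} obtained a
criterion for strong consistency (Theorem 3.1) as a consequence of a
criterion involving a Lyapunov function (Theorem 3.2). The probabilistic
part of that proof is a citation of the lemma of Robbins and Siegmund
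\cite{RS}, which also underlies later simple treatments of stochastic
approximation such as Vidyasagar \cite{Vi}. The standard proof of the lemma
rescales the process, subtracts a compensator, stops the result to bound it
below, applies Doob's supermartingale convergence theorem, and then undoes
these operations (see, e.g., Neri and Powell \cite{NP}, Section 3). The
shortest proof known to us, and the closest to the present work, is that of
Lazrieva, Sharia and Toronjadze (\cite{LST1}; \cite{LST2}, Theorem 1.1.1).
They avoid stopping by a multiplicative decomposition of an auxiliary
semimartingale, and again appeal to Doob's theorem.

Each of these routes has three layers: a reduction to the
Robbins--Siegmund lemma, a reduction of that lemma to Doob's theorem, and
the proof of Doob's theorem. In this paper they are replaced by the single
inequality \eqref{key}, which follows from $1+x\le e^x$ and Fatou's lemma.
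Everything after it is an elementary argument about one trajectory. No
stopping, decomposition, maximal inequality or bound on the expected number
of upcrossings is required, and integrability never has to be checked. The
whole proof is about as long as the first layer alone in \cite{Sh}.

Two ingredients are borrowed. Measuring the drift relative to one plus the
process comes from \cite{LST1,LST2}. The rule of switching on below one
level and off above another is Doob's (see Williams \cite{Wi}, Ch.~11); it
is used multiplicatively in the proof of Dubins' inequality (see Neveu
\cite{Ne}, Ch.~II), and path by path in Shafer and Vovk \cite{SV}, Ch.~4.
The saving comes from placing both the switch and the signed drift in one
exponent, so that the Lyapunov function can be treated directly.

Section 2 fixes the model and notation. Section 3 contains the two theorems
and their proofs. Section 4 treats the i.i.d.\ case and gives an example
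showing that the conclusion of Theorem 3.2 in \cite{Sh} has to be restricted
to the event on which its divergence condition is assumed.

\section{Basic model, notation and preliminaries}

The model is that of \cite{Sh}. The observations are defined on
$(\Omega,\cf,P^\theta)$, we put $\cf_t=\sigma(X_1,\dots,X_t)$, and $\cf_0$
is trivial. A process is \emph{predictable} if its value at time $t$ is
$\cf_{t-1}$-measurable. Given the past, $X_t$ has a regular conditional
density with respect to a $\sigma$-finite measure $\mu$. Conditional
expectations given $\cf_{t-1}$ are integrals against this density, so an
$\cf_{t-1}$-measurable vector may be substituted for a free variable in
them.

For $v\in\R^m$, the vector $\psi_t(v)\in\R^m$ is a measurable function of
$(v,X_1,\dots,X_t)$, and the invertible $m\times m$ matrix $\Gamma_t(v)$ is
a measurable function of $(v,X_1,\dots,X_{t-1})$. For $u\in\R^m$ set
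\begin{align*}
b_t(\theta,u)&=E_\theta\{\psi_t(\theta+u)\mid\cf_{t-1}\},\\
q_t(\theta,u)&=E_\theta\{\|\Gamma_t^{-1}(\theta+u)\psi_t(\theta+u)\|^2
\mid\cf_{t-1}\}.
\end{align*}
As in \cite{Sh}, the first integral is taken to exist in $\R^m$. The second
may be infinite.

We write $\dot V$ for the gradient of a function $V$, as a row vector,
$\ddot V$ for its Hessian, and $x^\pm=\max(\pm x,0)$. Vectors carry the
Euclidean norm and matrices the operator norm. (Any larger matrix norm
would serve in Theorem 3.2.)

\medskip
\noindent{\bf Convention.} {\it The value $\theta$ is fixed throughout, and
statements about random variables hold $P^\theta$-almost surely. In a
condition imposed for all $u$, the exceptional null set is the same for
every $u$.}

\section{Main results}

Choose any $\hat\theta_0\in\R^m$, define $\hat\theta_t$ by \eqref{rec}, and
put $\Delta_t=\hat\theta_t-\theta$.

\begin{Th}
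Assume the following.
\begin{description}
\item[(C1)] $u^T\Gamma_t^{-1}(\theta+u)b_t(\theta,u)\le0$ for all $t$ and $u$.
\item[(C2)] Whenever $0<\ve<1$,
$$
\sum_{t=1}^\infty\ \inf_{\ve\le\|u\|\le1/\ve}
|u^T\Gamma_t^{-1}(\theta+u)b_t(\theta,u)|=\infty.
$$
\item[(C3)] $q_t(\theta,u)\le B_t(1+\|u\|^2)$ for all $t$ and $u$, where
$(B_t)$ is predictable and $\sum_tB_t<\infty$.
\end{description}
Then $\hat\theta_t\to\theta$ $P^\theta$-a.s., whatever the starting point.
\end{Th}

\begin{rem}{\rm
In \cite{Sh} the inequality in (C1) is required to be strict for $u\ne0$.
Strictness will not be needed.}
\end{rem}

Theorem 3.1 will be deduced from the next result with $V(u)=\|u\|^2$.

\begin{Th}
Let $V:\R^m\to[0,\infty)$, which may depend on $\theta$, have bounded
continuous second derivatives, and put
$$
\cn_t(u)=\dot V(u)\Gamma_t^{-1}(\theta+u)b_t(\theta,u)
+\tfrac12\sup_v\|\ddot V(v)\|\,q_t(\theta,u).
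$$
Let $A\in\cf$, and assume the following.
\begin{description}
\item[(G1)] $V(0)=0$, and $\inf_{\|u\|\ge\ve}V(u)>0$ whenever $0<\ve<1$.
\item[(G2)] On $A$, whenever $0<\ve<1$,
$$
\sum_{t=1}^\infty\ \inf_{\ve\le V(u)\le1/\ve}[\cn_t(u)]^-=\infty.
$$
\item[(G3)] $\displaystyle\sum_{t=1}^\infty
\frac{[\cn_t(\Delta_{t-1})]^+}{1+V(\Delta_{t-1})}<\infty$, $P^\theta$-a.s.
\end{description}
Then $\hat\theta_t\to\theta$ $P^\theta$-a.s.\ on $A$. In particular,
$\hat\theta_t$ is strongly consistent if $P^\theta(A)=1$.
\end{Th}

\begin{rem}{\rm
The statement in \cite{Sh} asserts convergence almost surely on all of
$\Omega$ as soon as $P^\theta(A)>0$. This is false (see Section 4.2). What
the argument in \cite{Sh} establishes is the statement above.}
\end{rem}

\noindent{\bf Proof of Theorem 3.2.} Write
$$
V_t=V(\Delta_t),\qquad L_t=\log(1+V_t)\ge0,\qquad
r_t=\frac{\cn_t(\Delta_{t-1})}{1+V_{t-1}}.
$$
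The process $r_t$ is predictable, and (G3) says that $\sum_tr_t^+<\infty$.
In particular each $r_t$ is finite.

\smallskip
\emph{Step 1: the basic inequality.} Taylor's formula at $\Delta_{t-1}$ and
\eqref{rec} give
$E_\theta\{V_t\mid\cf_{t-1}\}\le V_{t-1}+\cn_t(\Delta_{t-1})$, and so
\begin{equation}\label{one}
E_\theta\{e^{L_t-L_{t-1}-r_t}\mid\cf_{t-1}\}\le(1+r_t)e^{-r_t}\le1.
\end{equation}
Let $H_t$ be any predictable process with values in $\{0,1\}$. The bound
$1$ in \eqref{one} remains valid when the exponent on the left is
multiplied by $H_t$, so successive conditioning yields
$$
E_\theta\exp\sum_{s=1}^tH_s(L_s-L_{s-1}-r_s)\le1,\qquad t\ge1.
$$
By Fatou's lemma, the lower limit of these exponentials is a.s.\ finite.
Adding $\sum_{s\le t}H_sr_s^+$, which is bounded in $t$, to the exponent,
we obtain
\begin{equation}\label{key}
\liminf_{t\to\infty}\ \sum_{s=1}^tH_s(L_s-L_{s-1}+r_s^-)<\infty.
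\end{equation}

\emph{Step 2: two choices of $H$.} Taking $H\equiv1$ gives
\begin{equation}\label{fin}
\liminf_{t\to\infty}L_t<\infty\qquad\mbox{and}\qquad
\sum_{t=1}^\infty r_t^-<\infty.
\end{equation}
Next fix rationals $0<a<b$. Starting from $H_0=0$, put $H_s=1$ if
$L_{s-1}<a$, put $H_s=0$ if $L_{s-1}>b$, and put $H_s=H_{s-1}$ otherwise.
Over a completed run of ones, the increments $L_s-L_{s-1}$ add up to more
than $b-a$. Over an unfinished run they add up to at least $-a$, because
$L\ge0$. If $\liminf L_t<a<b<\limsup L_t$, then infinitely many runs are
completed, and the sum in \eqref{key} tends to $+\infty$. This event is
therefore null for each of the countably many pairs $(a,b)$. Hence $L_t$
has a limit, which is finite by \eqref{fin}.

\smallskip
\emph{Step 3: the limit on $A$.} We now have $V_t\to V_\infty<\infty$, and
so, by \eqref{fin},
$$
\sum_{t=1}^\infty[\cn_t(\Delta_{t-1})]^-
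=\sum_{t=1}^\infty(1+V_{t-1})r_t^-<\infty.
$$
On a trajectory with $V_\infty>0$ there is an $\ve\in(0,1)$ such that
$\ve\le V_{t-1}\le1/\ve$ for all large $t$. The terms of the corresponding
series in (G2) are then finite, and at most $[\cn_t(\Delta_{t-1})]^-$ for
large $t$, so that series converges. Thus $V_\infty=0$ on $A$, and (G1)
gives $\Delta_t\to0$ there. $\diamondsuit$

\bigskip
\noindent{\bf Proof of Theorem 3.1.} The function $V(u)=\|u\|^2$ satisfies
(G1). With $d_t(u)=|u^T\Gamma_t^{-1}(\theta+u)b_t(\theta,u)|$, conditions
(C1) and (C3) give
$$
\cn_t(u)\le-2d_t(u)+B_t(1+\|u\|^2).
$$
So the $t$-th term in (G3) is at most $B_t$, and (G3) holds. Since
$\ve\le\|u\|^2\le1/\ve$ implies $\ve\le\|u\|\le1/\ve$, we also have
$$
\inf_{\ve\le V(u)\le1/\ve}[\cn_t(u)]^-\ge
2\inf_{\ve\le\|u\|\le1/\ve}d_t(u)-(1+1/\ve)B_t.
$$
By monotonicity it is enough to check (G2) for rational $\ve$, so (C2) and
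(C3) give (G2) on an event of probability one. Theorem 3.2 now applies.
$\diamondsuit$

\begin{rem}{\rm
A reader willing to quote Doob's theorem, that a nonnegative
supermartingale has an a.s.\ finite limit, can omit the second choice of
$H$. By \eqref{one}, $(1+V_t)\exp(-\sum_{s\le t}r_s)$ is such a
supermartingale, and $\sum_sr_s$ converges by (G3) and \eqref{fin}, so
$V_t$ converges.}
\end{rem}

\section{Special models and examples}

\subsection{The i.i.d.\ scheme}

Let the $X_t$ be i.i.d., and take $\psi_t(v)=\psi(v,X_t)$ and
$\Gamma_t(v)=t\gamma(v)$, with $\gamma(v)$ non-random and invertible. Put
$\eta(u)=\gamma^{-1}(\theta+u)\psi(\theta+u,X_1)$. We recover the classical
criterion stated as Corollary 4.1 in \cite{Sh}.

\begin{cor}
Assume that
\begin{description}
\item[(I)] $\sup_{\ve\le\|u\|\le1/\ve}u^TE_\theta\eta(u)<0$ whenever
$0<\ve<1$;
\item[(II)] $E_\theta\|\eta(u)\|^2\le K(1+\|u\|^2)$ for all $u$, with a
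constant $K$.
\end{description}
Then $\hat\theta_t\to\theta$ $P^\theta$-a.s., whatever the starting point.
\end{cor}

\noindent{\bf Proof.} Here
$u^T\Gamma_t^{-1}(\theta+u)b_t(\theta,u)=t^{-1}u^TE_\theta\eta(u)$, so (I)
gives (C1) and (C2). Condition (II) gives (C3) with $B_t=K/t^2$.
$\diamondsuit$

\subsection{An explicit example}

We show that the words ``on $A$'' cannot be removed from Theorem 3.2. Let
the $X_t$ be independent $N(\theta,1)$ variables and let $A=\{X_1>0\}$, so
that $0<P^\theta(A)<1$. Take
$$
\Gamma_t=t,\qquad\psi_1=0,\qquad\psi_t(v)=1_A\,(X_t-v)\quad(t\ge2).
$$
The function $V(u)=u^2$ satisfies (G1). We have $\cn_1=0$ and, for $t\ge2$,
$$
\cn_t(u)=1_A\Big(-\frac{2u^2}{t}+\frac{1+u^2}{t^2}\Big)
\le1_A\Big(\frac1{t^2}-\frac{u^2}{t}\Big).
$$
Thus $[\cn_t(u)]^+\le t^{-2}$, which gives (G3) for every starting point.
On $A$, the $t$-th term in (G2) is at least $\ve/t-t^{-2}$, so (G2) holds.
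Every hypothesis of Theorem 3.2 of \cite{Sh} is therefore met. Outside $A$,
however, $\hat\theta_t=\hat\theta_0$ for all $t$. If
$\hat\theta_0\ne\theta$, the event $\{\hat\theta_t\to\theta\}$ coincides
with $A$ up to a null set, and its probability is less than one.

\end{document}
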